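# Learning Habituation and Recovery Without a Model: Minimax Policy Regret and Power Constrained Trials

Claude

*Autonomous unpublished manuscript*

## Abstract

**Problem definition:** Bandit methods for behavioral interventions handle habituation and recovery by specifying how past treatment changes the present response. Investigators seldom know this law. We ask whether the best treatment schedule can be learned from a qualitative assumption alone: deleting a past treatment, or moving it further into the past, never lowers the present response. The mean reward is otherwise an arbitrary function of the last $m$ actions.

**Methodology/Results:** For a fixed number of arms and horizon $T$, sublinear regret against the best of all action sequences is attainable if and only if $m=o(T)$. For every fixed $\gamma>0$ and $T^\gamma\le m\le T$, the minimax regret is $\Theta\big(T/\sqrt{\log(2T/m)}\big)$. Without the recovery half of the assumption, regret is linear once $m\ge10\log T$. The main step is the construction of one schedule, of length $m\,e^{O(1/\varepsilon^2)}$, that suffices to optimize every such law to accuracy $\varepsilon$. We also determine how many participants a trial needs when memory is unrestricted, and we give a clipping rule with finite-sample power guarantees.

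**Managerial implications:** The number of participants needed to find an $\varepsilon$-optimal schedule for a shared law does not grow with the number of decision points. It does grow as $e^{\Theta(1/\varepsilon^2)}$, so high accuracy requires more than qualitative assumptions.

## 1. Introduction

Multi-armed bandits are widely used to decide which treatment to deliver and when. In behavioral applications, the response depends on what was delivered before: it weakens with repetition and returns with rest. The reducing or gaining unknown efficacy (ROGUE) model of Mintz et al. (2020) describes this through a hidden state with known dynamics. Li et al. (2025) give a Thompson sampling algorithm for that model and clip its probabilities to preserve statistical power. Their algorithm takes the dynamics as an input, and their regret proof compares arms at the states that the learner has itself reached.

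This leaves a basic question open. Can one learn the best *schedule*, including when to rest, without knowing the dynamics? With $K$ treatments and memory $m$ there are $(K+1)^m$ histories, so direct exploration is possible only for $m=O(\log T)$. We show that habituation and recovery, taken as purely qualitative properties, raise this limit to $m=o(T)$, and we find the optimal rate.

### 1.1. Applications in MRTs

A micro-randomized trial (MRT) may have hundreds of decision points per participant (Klasnja et al. 2015). A prompt to stand up can weaken the next prompt, add to fatigue that builds over weeks, and reduce the effect of a different prompt to walk. Habituation is known to operate on several time scales (Staddon and Higa 1996). Our setting permits all of these effects and does not require the investigator to specify their form.

### 1.2. Contributions

1. We give an algorithm with regret $O\big(T/\sqrt{\log(2T/m)}\big)$ against the best action sequence, and a matching lower bound for $m\ge T^\gamma$ (Theorem 1). No parametric form, continuity, or independence between arms is assumed.

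2. We construct a universal exploration schedule whose length is linear in $m$ (Theorem 2). We also show that recovery is what makes learning with long memory possible (Proposition 3).

3. With no restriction on memory, we show that $e^{\Theta(1/\varepsilon^2)}$ participants are necessary and sufficient to find an $\varepsilon$-optimal schedule (Theorem 3).

4. When arms habituate separately, we give a clipping rule that controls both error rates in finite samples. Its added regret per participant is independent of $T$ and $m$ (Theorem 4).

### 1.3. Literature review

#### 1.3.1. Multi-armed bandits

Arora et al. (2012) study policy regret under bounded memory, mainly against constant actions. We use the strongest version, which Malik et al. (2022) call complete policy regret. Their work and that of Awasthi et al. (2022) are the closest to ours. Both obtain $\sqrt T$ rates when a reward depends only on the number of plays in one window. Malik et al. (2022, 2023) prove lower bounds of order $\min\{2^m,T\}/m$ for general histories and for weighted counts. The second paper restores tractability by assuming that repeating one action is nearly optimal.

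Other work fixes the statistic through which history acts. Examples are the time since the last play (Kleinberg and Immorlica 2018, Papadigenopoulos et al. 2022), the time since the last switch (Foussoul et al. 2023), a linear satiation state (Leqi et al. 2021), and a matrix-valued memory map (Clerici et al. 2024, Liu and Jia 2026). These models allow faster rates than ours. To our knowledge, no earlier result covers all laws with habituation and recovery.

#### 1.3.2. Micro-randomized trials

Sample size calculations for MRTs usually target proximal effects (Liao et al. 2016, Boruvka et al. 2018). Yao et al. (2021) clip probabilities to guarantee power, and Li et al. (2025) extend this to ROGUE bandits. We use their clipping idea and a standard weighted estimator. Our addition is a rule that offsets the later effects of a forced treatment.

#### 1.3.3. Multiscale methods

Lemma 2 is a version of the square function estimates of Dorronsoro (1985) and Jones (1990). We also use the stopping argument behind martingale jump inequalities (Lépingle 1976), adaptive bisection coding (Birman and Solomyak 1967), and a variant of exponential histograms (Datar et al. 2002). Dekel et al. (2014) used a different multiscale process for a bandit lower bound.

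## 2. Problem setting and preliminaries

### 2.1. Bandit setting

The action set is $\mathcal A=\{0,1,\dots,K\}$. Action $0$ is rest, and playing $b\ge1$ is a *pull* of arm $b$. A *schedule* is a finite sequence $x$ of actions, extended by zeros in both directions. Its *history* at round $t$ is
$$H_t(x)=(x_t,x_{t-1},\dots,x_{t-m+1})\in\mathcal A^m .$$
The learner knows $T$ and the memory bound $m\le T$.

A *law* is a function $f:\mathcal A^m\to[0,1]$, and the value of a schedule is $V_f(x)=\sum_{t=1}^Tf(H_t(x))$. A policy $\Pi$ that plays the random schedule $x^\Pi$ has regret
$$R_\Pi(T)=\max_{x\in\mathcal A^T}V_f(x)-\mathbb E\,V_f(x^\Pi).$$
Throughout, $K$ is fixed. The letters $C$ and $c$ denote positive constants that depend only on $K$ and may change from line to line.

### 2.2. Assumptions

Let $S_b(u,\ell)=\#\{i\le\ell:u_i=b\}$. Write $u\preceq v$ if $S_b(u,\ell)\le S_b(v,\ell)$ for all $b\ge1$ and $\ell\le m$.

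**Assumption 1.** The reward $r_t$ lies in $[0,1]$. Given the past and the current action, its mean is $f(H_t(x))$ for an unknown law $f$.

**Assumption 2.** If $u_1=v_1$ and $u\preceq v$, then $f(u)\ge f(v)$.

Assumption 2 says that the mean reward does not fall when a past pull is deleted (habituation) or moved to an earlier idle round (recovery). It holds for recharging, monotone last-switch-dependent, and congested bandits. It also holds for any nonincreasing function of any number of weighted counts, provided the weights are nonnegative and do not increase with age. Up to a truncation error (Remark 1), this includes linear ROGUE dynamics with habituating signs and a monotone link.

We call a law *separable* if rest has a constant mean reward and the mean reward of each arm depends only on that arm's pulls. Let $R^*(T,m)$ be the minimax regret under Assumptions 1 and 2.

### 2.3. Hypothesis testing

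Suppose that there are $N$ independent participants, each with a possibly different law. The proximal effect of arm $b$ in a round is the mean reward of $b$ minus that of rest, given the realized past. Let $\bar\Delta_b$ be its average over participants and randomized rounds. We test $\bar\Delta_b\le0$ against $\bar\Delta_b\ge\Delta_0$, where $\Delta_0\in(0,1]$.

## 3. Model-free learning under habituation and recovery

This section states the algorithm and the main results, with sketches of the arguments. Full proofs are in the Appendix.

### 3.1. Algorithm description

The algorithm takes a power of two $q\ge8$. It uses the schedule $z$ and the family $\mathcal G$ of groups of rounds given by Theorem 2 below.

**Algorithm 1.**

1. Play $z$. Let $\bar r_G$ be the average reward in each group $G\in\mathcal G$.
2. With $\max\emptyset=0$, define
$$\hat f(u)=\max\{\bar r_G:\ u_1=z_s\text{ and }u\preceq H_s(z)\text{ for all }s\in G\}.$$
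3. Compute $y\in\mathcal A^T$ with $V_{\hat f}(y)\ge\max V_{\hat f}-CT/q$.
4. Rest for $m$ rounds, then play $y$ until the horizon ends.

### 3.2. Regret analysis

**Theorem 1.**

*(a) For all $1\le m\le T$, Algorithm 1 has $R_\Pi(T)\le CT/q+m\,e^{Cq^2}$. For a suitable $q$,*
$$R_\Pi(T)\le\frac{C\,T}{\sqrt{\log(2T/m)}}.$$

*(b) For each $\gamma\in(0,1)$ there is $c_\gamma>0$ such that, for all large $T$ and all $T^\gamma\le m\le T$,*
$$R^*(T,m)\ge\frac{c_\gamma\,T}{\sqrt{\log(2T/m)}}.$$
*This holds even for separable laws and noiseless rewards.*

*In particular, $R^*(T,m)=o(T)$ if and only if $m=o(T)$.*

The upper bound rests on a combinatorial theorem. A sequence that contains every history must have exponential length. A sequence of linear length can nevertheless *bracket* the histories of every schedule.

**Theorem 2 (Universal schedule).** *For every $m$ and every power of two $q\ge8$, there are a schedule $z$ of length at most $m\,e^{Cq^2}$ and a family $\mathcal G$ of groups of its rounds with the following properties.*

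*(a) $|\mathcal G|\le(2+\log m)^{Cq^2}$. Each group consists of $\nu=\lceil q^2\log(2q|\mathcal G|)\rceil$ rounds $s\ge m$.*

*(b) Every schedule $x$ of length $T\ge m$ can be changed into a schedule $x'$, by deleting at most $CT/q$ pulls, so that each $t\le T$ has a group $G$ with*
$$H_t(x')\preceq H_s(z)\preceq H_t(x)\qquad\text{for all }s\in G.\tag{1}$$

Apply this to an optimal $x$. Whenever $x'_t=x_t$, the group in (1) certifies that $x'$ earns at least as much as $x$ in round $t$. The proof of Theorem 2 uses three lemmas. The first shows that a few deletions create slack in all windows at once.

**Lemma 1.** *Let $\tau:\mathbb Z\to[0,\infty)$ be summable. From any schedule $x$ one can delete at most $2K\sum_s\tau(s)$ pulls to obtain $x'$ with*
$$x'_b(I)\le\max\{0,\ x_b(I)-\lfloor\tau(I)\rfloor\}$$
*for every arm $b$ and interval of rounds $I$. Here $x_b(I)$ counts pulls of $b$ in $I$, and $\tau(I)=\sum_{s\in I}\tau(s)$.*

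Identify $x$ with the function on $\mathbb R$ that equals the $b$-th unit vector on $(t-1,t]$ if $x_t=b\ge1$, and zero if $x_t=0$. It takes values in $\Sigma=\{p\in\mathbb R_+^K:\sum_bp_b\le1\}$. Put $X(s)=\int_{-\infty}^sx$. Let $D(I)$ be the largest Euclidean distance on an interval $I$ between $X$ and its chord over $I$. Let $\mathcal I$ be the family of intervals $[i2^j,(i+2)2^j]$ with $i,j\in\mathbb Z$.

**Lemma 2.** *Every schedule of length $T$ satisfies $\sum_{I\in\mathcal I}D(I)^2/|I|\le CT$.*

Thus, seen from a typical round, the treatment rate fluctuates appreciably at only a bounded number of scales, however large $m$ is. The next lemma turns this into a code for histories.

Suppose $m>q^2$. Put $\varepsilon=1/q$, $h=q^2$ and $\lambda_k=4^kh$. Let $L$ be least with $\lambda_{L-1}\ge m$, so that $\lambda_L<16m$. *Shell $k$* is the range of lags $(\lambda_{k-1},\lambda_k]$.

**Lemma 3.** *There is a rooted tree whose root-to-leaf paths have edges of levels $L,\dots,1$, in that order. A level-$k$ edge carries an integer weight $w_k\ge0$, a tolerance $\delta_k\ge\varepsilon$ that is a power of two, and a step function $\pi_k$ from shell $k$ to $\Sigma$. Call an edge free if its weight is zero and pinned otherwise. For some integers $M\le C$ and $J\le Cq^2$:*

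*(a) At most $M^w$ edges of weight $w$ leave any vertex, and each path has total weight at most $J$.*

*(b) On each path, $\delta_k\le\delta_j\le2(1+k-j)\delta_k$ for $j\le k$. If the level-$k$ edge is free, then $2^k\ge q$, the function $\pi_k$ is a constant $\rho_k$, and*
$$|\pi_j-\rho_k|\le C\min\{\delta_j,\delta_k\}\,2^{|j-k|/2}\quad\text{for all }j.$$

*(c) Each schedule $x$ of length $T\ge m$ has a function $\tau\ge0$ with $\sum_s\tau(s)\le C\varepsilon T$, and a path for each $t\le T$, such that for every $k$ we have $\tau\ge\delta_k$ on $(t-\lambda_k,t]$ and*
$$\Big|X(t-h)-X(t-\ell)-\int_h^\ell\pi\Big|\le C\delta_k\lambda_k\qquad(h\le\ell\le\lambda_k).$$
*Here $\pi$ equals $\pi_j$ on shell $j$.*

The number of paths still grows with $m$, so testing them one at a time would take too long. At a free edge, however, two tests can share the same distant past. This halving at every free level makes the total length linear in $m$. Lemma 1 absorbs the resulting errors.

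Step 3 of the algorithm does not require a search over all histories.

**Proposition 1.** *Given an integer $q\ge8$ and an oracle for a law satisfying Assumption 2, a schedule within $CT/q$ of optimal can be computed in time $\mathrm{poly}(T)\,(2m)^{Cq\log(2m)}$.*

For the lower bound, we build a law under which a large family of schedules are almost tied. We then add a bonus that is visible only to a learner who matches a hidden schedule at many scales simultaneously.

**Proposition 2.** *Let $K=1$ and $a\ge1$. There are $\kappa>0$ and $L_0$, depending only on $a$, with the following property. Let $L\ge L_0$, $\theta=\kappa/\sqrt L$, $m\ge2\cdot4^L\theta^{-4}$ and $T\ge2m$. Then there are a law $f_0$ and a random law $f$, both separable and satisfying Assumption 2, such that:*

*(a) always, $\max V_f\ge\max V_{f_0}+\theta T/50$;*

*(b) for each fixed schedule of length at most $e^{aL}m$, with probability at least $3/4$ the laws $f$ and $f_0$ agree on all of its histories.*

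Habituation without recovery is not enough.

**Proposition 3.** *Let $K=1$, and require the conclusion of Assumption 2 only when $u$ is obtained from $v$ by deleting past pulls. For large $T$ and $m\ge10\log T$, the minimax regret is at least $T/150$.*

## 4. Inclusion of power constraints

### 4.1. Number of participants

We now remove the memory restriction by taking $m=T$. Participants share a law, and each is followed for $T$ rounds from an empty history. Let $N^*(\varepsilon,T)$ be the least number of participants with which some trial, for every law, outputs a schedule within $\varepsilon T$ of optimal with probability at least $2/3$.

**Theorem 3.** *For all sufficiently small $\varepsilon$,*
$$e^{c/\varepsilon^2}\le\sup_TN^*(\varepsilon,T)\le e^{C/\varepsilon^2}.$$
*The upper bound uses a nonadaptive trial, and the lower bound holds for adaptive trials. If participants instead draw their laws independently from a population, then $e^{C/\varepsilon^2}\log(2+\log T)$ participants suffice for the population average law.*

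The trial gives each participant a segment of the universal schedule. The lower bound follows from Proposition 2.

### 4.2. Clipping algorithm and regret analysis

A forced pull can depress rewards for $m$ rounds. We prevent this by cancelling a later planned pull of the same arm.

**Algorithm 2.** Run Algorithm 1 for each participant, with $q$ chosen as in the proof of Theorem 1. Start each arm with a debt of zero. While playing $y$, proceed as follows in each round.

1. With probability $(K+1)p_{\min}$, play a uniformly random action. If it is an arm, add one to its debt.
2. Otherwise, if $y$ prescribes an arm with positive debt, rest and subtract one from that debt.
3. In all other cases, follow $y$.

Every action $b$ then has a known conditional probability $p_{b,t}\ge p_{\min}$. Let $\hat\Delta_b$ be the average, over these rounds and all participants, of
$$r_t\big(\mathbf 1[x_t=b]/p_{b,t}-\mathbf 1[x_t=0]/p_{0,t}\big).$$
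Declare arm $b$ effective if $\hat\Delta_b\ge\Delta_0/2$.

**Theorem 4.** *Suppose that each participant's law is separable. Let $\Lambda=\log(K/\min\{\alpha,\beta\})$, and suppose that $p_{\min}=40\Lambda/(NT\Delta_0^2)\le1/(K+1)$. Then:*

*(a) the probability of declaring effective some arm with $\bar\Delta_b\le0$ is at most $\alpha$;*

*(b) the probability of missing some arm with $\bar\Delta_b\ge\Delta_0$ is at most $\beta$;*

*(c) each participant's regret is at most*
$$\frac{C\,T}{\sqrt{\log(2T/m)}}+\frac{80(K+1)\Lambda}{N\Delta_0^2}.$$

When an arm has no debt, its actual exposure is at most its planned exposure in every window ending at the present round. Each forced round therefore costs at most two units of reward.

## 5. Managerial implications

First, the useful length of a single-participant trial is $T/m$, the number of recovery periods it contains. For long memories, adding decision points within those periods does not change the order of the worst-case regret per round.

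Second, the lower bounds measure what a behavioral model is worth. Qualitative knowledge guarantees that learning succeeds eventually, but a polynomial rate requires further assumptions.

Third, when a treatment is forced for the sake of inference, skipping its next planned delivery protects the rest of the schedule. This rule needs no estimate of the dynamics.

## 6. Extensions and limitations

1. The results concern what is learnable. The constants are large, and we do not propose Algorithm 1 for deployment as it stands.

2. We do not determine the rate for $m=T^{o(1)}$ or the best dependence on $K$. The algorithm runs in quasi-polynomial time (Remark 2), and polynomial time remains open.

3. Theorem 4(c) needs separability. If the reward is one only after $m$ consecutive rests, clipping limits its mean to $(1-p_{\min})^m$.

## 7. Conclusion

Habituation and recovery suffice for learning the best treatment schedule whenever the recovery time is small relative to the horizon. For long memories, the optimal regret has order $T/\sqrt{\log(2T/m)}$. When arms habituate separately, population-level power can be added at a cost per participant that vanishes as enrollment grows.

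## Appendix. Proofs of Propositions in Text

### Proof of Lemma 1

Place $\lfloor\sum_{i\le s}\tau(i)\rfloor-\lfloor\sum_{i<s}\tau(i)\rfloor$ tokens at round $s$. There are at most $\sum_s\tau(s)$ tokens, and an interval $I$ holds at least $\lfloor\tau(I)\rfloor$ of them.

For each arm, process the tokens one at a time. A token at $s$ deletes the last surviving pull at or before $s$ and the first surviving pull after $s$, when these exist. Suppose some pull in $I$ survives to the end. Then each token in $I$ deleted a different pull between itself and that survivor, and hence in $I$. ∎

### Proof of Lemma 2

Let $\chi_I$ equal $|I|^{-1/2}$ on the left half of $I$ and $-|I|^{-1/2}$ on the right half. The deviation of $X$ from its chord at the midpoint of $I$ is $d(I)=\frac12|I|^{1/2}\int x\chi_I$.

Take $I,I'\in\mathcal I$ with $|I'|\le|I|$. Then $|\langle\chi_I,\chi_{I'}\rangle|\le(|I'|/|I|)^{1/2}$. The inner product vanishes unless the midpoint of $I'$ is an endpoint or the midpoint of $I$. Each row of the Gram matrix therefore has at most three nonzero entries per scale, and absolute sum at most $3\sum_{n\in\mathbb Z}2^{-|n|/2}<18$. By Schur's test, $\sum_I|d(I)|^2/|I|\le CT$.

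Let $\mathcal B_n(I)\subset\mathcal I$ be the $2^n$ equal parts of $I$. Successive linear interpolation gives $D(I)\le\sum_{n\ge0}\max_{I'\in\mathcal B_n(I)}|d(I')|$. By Cauchy–Schwarz,
$$\frac{D(I)^2}{|I|}\le C\sum_{n\ge0}2^{-n/2}\sum_{I'\in\mathcal B_n(I)}\frac{|d(I')|^2}{|I'|}.$$
For each $n$, a given $I'$ lies in $\mathcal B_n(I)$ for at most two $I$. Summing over $I$ proves the lemma. ∎

### Proof of Lemma 3

We use two elementary facts: $D(I)\le|I|/2$, and $D(I')\le2D(I)$ when $I'\subset I$.

**Step 1: Energies and tolerances.** Fix $x$. For $1\le k\le L$, a level-$k$ *cell* is an interval $Q=(i\lambda_k,(i+1)\lambda_k]$. Let $Q^*$ be the closed union of $Q$ and its left neighbor, and put
$$\omega(Q)=\lambda_k^{-2}\sum_{I\in\mathcal I,\ I\subset Q^*}D(I)^2.$$
Then $\omega(Q)\le\sum_{n\ge0}2^{n+1}4^{-n}=4$. An interval $I$ lies in at most two sets $Q^*$ per level, and only when $2\lambda_k\ge|I|$. Lemma 2 thus gives $\sum_Q|Q|\,\omega(Q)\le CT$.

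Write $Q^+$ for the parent of $Q$ and $\bar x_Q$ for the average of $x$ on $Q$. Give level-$L$ cells a formal parent with $\mu=0$ and $\delta=\varepsilon$. Define, from level $L$ downward:

- $E(Q)$ is the sum of $e$ over the cells strictly containing $Q$.
- $\delta(Q)$ is the largest power of two not exceeding $\min\{4,\ \varepsilon(1+E(Q)/6)\}$.
- $\mu(Q)=\bar x_Q$ if $|\bar x_Q-\mu(Q^+)|>\delta(Q)$, which we call a *reset*. Otherwise $\mu(Q)=\mu(Q^+)$.
- $e(Q)=\omega(Q)+|\mu(Q)-\mu(Q^+)|^2$, which is at most $6$.

On a level-$L$ cell, the averages over nested cells form a martingale. The resets occur at stopping times, so the increments between them are orthogonal. Hence $\sum_Q|Q|\,|\mu(Q)-\mu(Q^+)|^2\le\int|x|^2\le T$, and $\sum_Q|Q|\,e(Q)\le CT$.

Let $Q_k(s)$ be the level-$k$ cell containing $s$. For $-\lambda_L<s\le T$ put
$$\tau(s)=\varepsilon\Big(1+\sum_{k=1}^L\big[e(Q_k(s))+e(Q_k(s)+\lambda_k)\big]\Big),$$
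and put $\tau=0$ elsewhere. Then $\sum_s\tau(s)\le C\varepsilon T$. If $s\in(t-\lambda_k,t]$ and $j>k$, then $Q_j(t)$ is $Q_j(s)$ or its right neighbor. Therefore $\tau(s)\ge\delta(Q_k(t))$.

Now fix $t$, and write $E_k,e_k,\delta_k,\mu_k$ for the values at $Q_k(t)$. Since $e_k\le6$, we have $\delta_k\in\{\delta_{k+1},2\delta_{k+1}\}$, and the first assertion of (b) holds.

**Step 2: Active levels.** Call $k$ *active* if $e_k>\delta_k^2$ or $\delta_k\ne\delta_{k+1}$. Put $n_k=\max\{1,\lceil e_k/\delta_k^2\rceil\}$ for active $k$, and $n_k=0$ otherwise.

Let $a_k=1+E_k/6$, so that $a_{k-1}=a_k+e_k/6\le2a_k$. This relation also defines $a_0$. If $e_k>\delta_k^2$, then $\delta_k<4$, so $\delta_k>\varepsilon a_k/2$ and
$$n_k\le8q^2e_k/a_k^2\le96q^2\,(1/a_k-1/a_{k-1}).$$
These bounds telescope. The tolerance changes at most $\log_2(4q)$ times. Hence
$$\sum_kn_k\le Cq^2.\tag{2}$$

Let $\rho_k\in\Sigma$ be $\mu_k$ rounded down to $\delta_k\mathbb Z^K$, and let $F(\ell)=X(t)-X(t-\ell)$. The interval $[t-\lambda_k,t]$ lies in $Q^*$, where $Q=Q_k(t)$. We have $D(Q^*)\le\lambda_k\sqrt{e_k}$. The slope of the chord over $Q^*$ is within $\sqrt{e_k}$ of $\bar x_Q$, which is within $C\delta_k$ of $\rho_k$. Therefore
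$$|F(\ell)-\rho_k\ell|\le C\delta_k\lambda_k\sqrt{1+n_k}\quad(0\le\ell\le\lambda_k),\qquad|\rho_k-\rho_{k+1}|\le C\delta_k\sqrt{n_k}.\tag{3}$$
The second bound uses the fact that an inactive level has no reset and no change of tolerance. At an inactive level, set $\pi_k=\rho_k$.

**Step 3: Records.** At an active level, start with $[t-\lambda_k,t]$ and repeatedly bisect any piece $I$ with $D(I)>\delta_k\lambda_k$. Each piece lies in a member of $\mathcal I$ of twice its length inside $Q^*$. Each such member contains at most two pieces of that length. So
$$\sum_{I\text{ bisected}}\frac{D(I)^2}{(\delta_k\lambda_k)^2}\le\frac{8\,\omega(Q)}{\delta_k^2}\le8n_k.\tag{4}$$
In particular, there are at most $8n_k$ bisections. The *record* of the level consists of $n_k$, $\delta_k$, $\rho_k$, the bisection tree, and the integer vectors $\lfloor F(\ell)/(\delta_k\lambda_k)\rfloor$ at the endpoints of the pieces.

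We count the records with given $n_k$, $\delta_{k+1}$ and $\rho_{k+1}$. There are two choices of $\delta_k$ and at most $e^{Cn_k}$ trees. By (3), $\rho_k$ and the vector at $\ell=\lambda_k$ have at most $e^{Cn_k}$ choices. The vector at the midpoint of a bisected piece $I$ differs from the rounded average of the vectors at its ends by an integer vector of norm at most $CD(I)^2/(\delta_k\lambda_k)^2$. By (4), these differences form a list of at most $Cn_k$ integers with absolute sum at most $Cn_k$. Altogether there are at most $e^{Cn_k}$ records.

For each record, fix one continuous function of $\ell$ that is affine on the pieces, has slopes in $\Sigma$, and produces the recorded vectors. Such a function exists, because the interpolant of $F$ is one. The fixed function is within $C\delta_k\lambda_k$ of every $F$ with that record. Let $\pi_k$ be its derivative on shell $k$.

The pieces have length at least $2^{-8n_k}\lambda_k$. By (3), there is therefore a constant $C_0\ge1$ such that at active levels
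$$|\pi_k-\rho_k|\le\delta_k2^{C_0n_k},\qquad|\rho_k-\rho_{k+1}|\le\delta_k2^{C_0n_k}.\tag{5}$$
Both differences vanish at inactive levels.

At every level $j$, the partial integrals of $\pi_j$ match the increments of $F$ in shell $j$ to within $C\delta_j\lambda_j$. The first assertion of (b) gives $\sum_{j\le k}\delta_j\lambda_j\le C\delta_k\lambda_k$. This proves the inequality in (c).

**Step 4: Free levels.** Let $B(j,k)$ be the sum of $n_i$ over the levels between $j$ and $k$, inclusive. Call $k$ *free* if $2^k\ge q$ and $B(j,k)\le|j-k|/(4C_0)$ for all $j$. Taking $j=k$ shows that a free level is inactive. For free $k$, (5) gives
$$|\pi_j-\rho_k|\le2\max\{\delta_j,\delta_k\}\,2^{C_0B(j,k)}\le4(1+|j-k|)\,2^{|j-k|/4}\min\{\delta_j,\delta_k\}.$$
This completes (b).

Each level with $2^k\ge q$ that is not free lies in an interval of at most $(4C_0+1)B(j,k)$ levels, with ends $j$ and $k$. A minimal subcover by these intervals covers each level at most twice. By (2), at most $Cq^2$ levels are not free. Put $w_k=0$ at free levels and $w_k=\max\{1,n_k\}$ elsewhere. Then $\sum_kw_k\le Cq^2$.

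Label each level by "free", by "inactive but not free", or by its record. Let the tree consist of the prefixes of the label sequences of all pairs $(x,t)$. A prefix ending at level $k$ determines $w_k$, $\delta_k$, $\rho_k$ and $\pi_k$. The count in Step 3 now gives (a). ∎

### Proof of Theorem 2

If $m\le q^2$, list each history $\nu$ times, use one group per history, and take $x'=x$. Assume from now on that $m>q^2$, and take the tree of Lemma 3.

A *type* is a path together with a *core* in $\mathcal A^h$. The type of $(x,t)$ consists of its path and its last $h$ actions. There will be one group per type. By Lemma 3(a), there are at most $((L+1)M)^J(K+1)^h$ types. This gives the bound on $|\mathcal G|$, and also $\nu\le Cq^4\log(L+2)$.

**Step 1: Layout.** A level-$k$ *slot* is an interval of $\lambda_k$ rounds. For $k\ge1$, it is assigned a level-$k$ edge and is divided as follows.

- If the edge is pinned, the first three quarters form a *filled piece*, with density $\pi_k(\ell)$ at distance $\ell$ from the slot's right end. The last quarter is a level-$(k-1)$ slot.
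- If the edge is free, the first and third quarters are filled pieces of density $\rho_k$. The second and fourth quarters are level-$(k-1)$ slots.

Each new slot is assigned an edge that continues the path. Each level-$0$ slot holds a core.

We need $\nu$ level-$0$ slots of each type. Thus a leaf needs $W=\nu'=\nu(K+1)^h$ slots, and another vertex $v$ needs
$$W(v)=\lceil W(v_{\rm free})/2\rceil+\sum_{v'}W(v').$$
Here $v_{\rm free}$ is the child along the free edge, if there is one, and $v'$ ranges over the other children. Surplus slots are continued arbitrarily along the tree.

Suppose that $v$ is $k$ edges above the leaves and the path to it has weight $J-j$. We claim that $W(v)\le(5M)^j(2+\nu'(3/4)^k)$. This holds at the leaves. By induction and Lemma 3(a),
$$W(v)\le\tfrac12+\Big(\tfrac12+\sum_{w\ge1}5^{-w}\Big)(5M)^j\big(2+\nu'(3/4)^{k-1}\big),$$
which proves the claim. Concatenate $W(\text{root})$ level-$L$ slots. Since $\nu(3/4)^L\le Cq^4$, the total length is at most $m\,e^{Cq^2}$. The group of a type consists of the last rounds of $\nu$ of its level-$0$ slots.

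Let $\zeta$ be the resulting $\Sigma$-valued density. Cut the filled pieces into blocks of $q$ rounds, and in each block pull arm $b$ exactly $\lfloor\int\zeta_b\rfloor$ times. Keep the cores unchanged. Call this schedule $z^0$. On any interval of at most $\lambda_k$ rounds, its counts differ from the integrals of $\zeta$ by at most $\lambda_k/q+2q\le3\varepsilon\lambda_k$.

**Step 2: Two-sided approximation.** Consider a free level-$k$ slot. The level-$j$ slots inside it number at most $2^{k-j}$, so they have total length at most $2^{j-k}\lambda_k$. By Lemma 3(b),
$$\int_{\text{slot}}|\zeta-\rho_k|\le C\delta_k\lambda_k\sum_{j=1}^k2^{(j-k)/2}+2\cdot2^{-k}\lambda_k\le C\delta_k\lambda_k.\tag{6}$$

Fix $(x,t)$ and a round $s$ in the group of its type. Let $d_k$ be the number of rounds from the start of the level-$k$ slot containing $s$ through $s$. Then $d_0=h$, and $\lambda_{k-1}<d_k\le\lambda_k$ for $k\ge1$. In particular $s\ge d_L>m$. *Segment $k$* is the range of lags $(d_{k-1},d_k]$, and segment $0$ is $(0,h]$. For $k\ge1$, every lag in segment $k$ exceeds $\lambda_k/16$.

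Let $P(\ell)=X(t)-X(t-h)+\int_h^\ell\pi$, and take $\ell$ in segment $k\ge1$. Read $\zeta$ backward from $s$. At a pinned level $j$ we meet exactly $\pi_j$. At a free level $j$ there are two cases.

- If $s$ is in the fourth quarter, we meet two filled pieces and the sibling slot between them. Replace the sibling's density by $\rho_j$. By (6), all these replacements together change the integral by at most $C\sum_{j\le k}\delta_j\lambda_j\le C\delta_k\lambda_k$.
- If $s$ is in the second quarter, we meet density $\rho_j$ for $\lambda_{j-1}$ rounds instead of $3\lambda_{j-1}$.

Let $U$ be the set of levels $j<k$ in the second case, and let $\sigma=\sum_{j\in U}2\lambda_{j-1}=\lambda_{k-1}-d_{k-1}$. After the replacements, the integral over the last $\ell$ rounds equals
$$P(\ell+\sigma)-\sum_{j\in U}2\lambda_{j-1}\rho_j=P(\ell)+\sum_{j\in U}2\lambda_{j-1}(\bar\pi-\rho_j).$$
Here $\bar\pi$ is the average of $\pi$ on $[\ell,\ell+\sigma]$, which lies in shells $k-1$ and $k$. Lemma 3(b) gives $|\bar\pi-\rho_j|\le C\delta_k2^{(k-j)/2}$, so the last sum has norm at most $C\delta_k\lambda_k$.

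Fix an arm $b$. Let $S^0(\ell)$ count its pulls by $z^0$ in $(s-\ell,s]$, and let $S^x(\ell)$ count its pulls by $x$ in $(t-\ell,t]$. Give each level-$k$ slot the integer *quota* $g_k=C_1\delta_k\lambda_k$, using the tolerance of its edge. For a large enough integer constant $C_1$, the estimates above and Lemma 3(c) give
$$|S^0(\ell)-S^x(\ell)|\le g_k\quad\text{for }\ell\text{ in segment }k\ge1,\tag{7}$$
$$\big|z^0_b(I)-\rho_{k,b}|I|\big|\le g_k\quad\text{for each interval }I\text{ in any free level-}k\text{ slot}.\tag{8}$$
In segment $0$ we have $S^0=S^x$.

**Step 3: The right inequality in (1).** For every slot of level $k\ge1$ and every arm $b$, mark pulls of $z^0$ as follows.

- In each filled piece of the slot, mark the last $g_k$ pulls of $b$, or all of them if there are fewer.
- If the slot is free and its third quarter has fewer than $g_k$ pulls of $b$, mark every pull of $b$ in the slot. We say that the slot is *erased* for $b$.

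In an erased slot, (8) gives $\rho_{k,b}\lambda_k\le8g_k$, so the slot holds at most $9g_k$ pulls of $b$. Thus every slot marks at most $9g_k$ pulls of $b$. Define $z$ by deleting all marked pulls from $z^0$. This construction does not depend on $x$.

Let $S^z(\ell)$ count the pulls of $b$ by $z$ in $(s-\ell,s]$, where $\ell\le m$. We show that $S^z(\ell)\le S^x(\ell)$. We may assume that the window contains an unmarked pull of $b$. Let $\ell'\le\ell$ be the lag of the oldest one.

If $\ell'\le h$, then $S^z(\ell)=S^z(\ell')\le S^x(\ell')\le S^x(\ell)$. Otherwise $\ell'$ lies in some segment $k\ge1$. If the pull is in a filled piece of the level-$k$ slot containing $s$, that piece has $g_k$ marked pulls after it. If the pull is in the sibling slot, then the level-$k$ slot was not erased, so its third quarter has $g_k$ marked pulls. In both cases, (7) gives
$$S^z(\ell)=S^z(\ell')\le S^0(\ell')-g_k\le S^x(\ell')\le S^x(\ell).$$

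**Step 4: The left inequality in (1).** Obtain $x'$ from Lemma 1 with the function $16\cdot73\,C_1\tau$, where $\tau$ comes from Lemma 3(c). This deletes at most $CT/q$ pulls. For $\ell$ in segment $k\ge1$ we have $\tau((t-\ell,t])\ge\delta_k\lambda_k/16$, and hence
$$S^{x'}(\ell)\le\max\{0,\ S^x(\ell)-73g_k\}.\tag{9}$$

Take $\ell\le m$ in segment $k\ge0$. Suppose first that a slot of level $i>k$ containing $s$ is erased for $b$. Then (7) gives $S^x(d_i)\le10g_i$. By (9), $S^{x'}(d_i)=0$, and so $S^{x'}(\ell)=0\le S^z(\ell)$.

Otherwise, every mark in the window comes from the level-$k$ slot containing $s$ or from a slot inside it. If $k=0$ there are no marks, and $S^z(\ell)=S^x(\ell)\ge S^{x'}(\ell)$. If $k\ge1$, Lemma 3(b) bounds the number of marks by
$$\sum_{i\ge0}2^i\cdot9\cdot2(1+i)4^{-i}g_k=72g_k.$$
By (7), $S^z(\ell)\ge S^x(\ell)-73g_k$. Now (9) gives $S^{x'}(\ell)\le S^z(\ell)$. ∎

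### Proof of Proposition 1

At time $t$, call $s\le t$ a *checkpoint* if $t-s\le q2^j$ for some $j\ge0$ with $2^j\mid s$. There are $O(q\log(2m))$ checkpoints in $[t-m,t]$. Let the *state* list $X(t)-X(s)$ for these checkpoints. Every checkpoint at time $t+1$, other than $t+1$, was one at time $t$. So the time, the state and the next action determine the next state, and there are at most $(2m)^{Cq\log(2m)}$ states per round.

For each $\ell\le m$, some checkpoint has lag in $[\ell-\lfloor2\ell/q\rfloor,\ell]$. To see this, take the least $j\ge0$ with $q2^j\ge\ell$ and consider the multiples of $2^j$.

For each reachable state, store one history $v$ that has this state. Form $u$ by moving entry $i$ of $v$ to position $i+\lfloor4i/q\rfloor$, filling the gaps with rest, and truncating at $m$. For each entry that is kept, a checkpoint lies between its old and new positions. Hence every history $v'$ with this state satisfies $u_1=v'_1$ and $u\preceq v'$. Moreover,
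$$S_b(u,\ell)\ge S_b(v,\ell)-\lfloor4\ell/q\rfloor\ge S_b(v',\ell)-\lfloor6\ell/q\rfloor.$$

Give the state the reward $f(u)$, and maximize the total by dynamic programming. By Assumption 2, the maximum is at least $\max V_f$. Apply Lemma 1 to a maximizer, with $\tau=6/q$ on $(-m,T]$. The resulting schedule $y$ has $H_t(y)\preceq u$, where $u$ belongs to the maximizer's state in round $t$. So $y$ earns at least the state reward in all but $CT/q$ rounds. ∎

### Proof of Proposition 2

Notation in this proof is local, and implied constants are absolute. Put
$$h=\lfloor\theta^2m/4^L\rfloor,\qquad\lambda_k=4^kh,\qquad P=\lambda_L,\qquad A=\frac1{16\sqrt L}.$$
Then $h\ge\theta^{-2}$ and $P\le\theta^2m$. We take $L_0$ large, so that $\theta$ is small.

**Step 1: The base law.** Define
$$\rho_k(u)=\frac1{\lambda_k}\sum_{i=2}^m\Big(1-\frac1{\lambda_k}\Big)^{i-2}u_i,\qquad\phi(\rho)=\min\Big\{\frac12,\frac1{40\rho}\Big\},\qquad f_0(u)=\frac{u_1}L\sum_{k=1}^L\phi(\rho_k(u)).$$
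The weights decrease with $i$ and $\phi$ is nonincreasing, so $f_0$ satisfies Assumption 2.

Fix $k$ and a schedule $x$. Let $\tilde\rho_1=0$ and $\tilde\rho_{t+1}=\tilde\rho_t+(x_t-\tilde\rho_t)/\lambda_k$. Then $|\tilde\rho_t-\rho_k(H_t(x))|\le e^{-(m-1)/P}=O(\theta^2)$. Let $\Phi'=\phi$. Since $\phi$ is $10$-Lipschitz,
$$\lambda_k\big[\Phi(\tilde\rho_{t+1})-\Phi(\tilde\rho_t)\big]=(x_t-\tilde\rho_t)\phi(\tilde\rho_t)+O(1/\lambda_k).$$
Summing over $t$ gives
$$\sum_tx_t\,\phi(\rho_k(H_t(x)))=\sum_t\min\{\tilde\rho_t/2,\ 1/40\}+O(\theta^2T).\tag{10}$$
In particular, $\max V_{f_0}\le T/40+O(\theta^2T)$.

**Step 2: The hidden schedule.** Divide $(0,P]$ repeatedly into quarters, obtaining cells of length $\lambda_k$ at levels $k=L,\dots,0$. Draw independent variables $\xi_Q$, uniform on $[-1,1]$. Give the top cell density $1/2$. If a cell $Q$ of level at least $1$ has density $y_Q\in[1/4,3/4]$, call it *live* and give its quarters the densities $y_Q+A\xi_Q(1,-1,-1,1)$. Otherwise its quarters inherit $y_Q$. All densities lie in $[1/8,7/8]$.

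Extend the level-$0$ density periodically to $\mathbb R$, and let $Y$ be its integral from $0$. Put $y_t=\lfloor Y(t)\rfloor-\lfloor Y(t-1)\rfloor$ for $t\in\mathbb Z$, and let $v_t=(y_t,\dots,y_{t-m+1})$. This sequence has period $P$, since $Y(P)=P/2$ is an integer.

Any $n$ consecutive rounds contain at least $n/8-1$ pulls. Summation by parts gives $\rho_k(v_t)\ge(1-e^{-3})/8-1/\lambda_k\ge1/10$. For the same reason, the schedule $(y_1,\dots,y_T)$ has $\tilde\rho_t\ge1/10$ for $t>3P$. By (10), its value under $f_0$ is $T/40+O(\theta^2T)$.

Call a level-$0$ cell *good* if:

- all cells containing it have density in $[3/8,5/8]$; and
- for at least $L/2$ levels $k\in\{1,\dots,L-1\}$, its level-$k$ ancestor has a sibling $Q_k$ immediately to its left.

Each such $Q_k$ is live, because its density is within $A$ of its parent's. Fix $\xi$ and choose a level-$0$ cell uniformly. Its ancestors' densities form a martingale with increments at most $A$. By Kolmogorov's inequality, the first condition fails with probability at most $64LA^2=1/4$. The count in the second condition is binomial with parameters $L-1$ and $3/4$, so that condition fails with probability at most $1/4$ for large $L$. Thus at least half of the cells are good.

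Call $t$ *good* if $y_t=1$ and $t$ lies, modulo $P$, in a good cell. Set $f(u)=0$ if $u_1=0$. If $u_1=1$, set
$$f(u)=\max\Big(\{f_0(u)\}\cup\{f_0(v_t)+\theta:\ t\text{ good},\ u\preceq v_t\}\Big).$$
This law satisfies Assumption 2. Each good cell has at least $h/9$ pulls, so $(m,T]$ contains at least $T/40$ good rounds. In each of them, the schedule $(y_1,\dots,y_T)$ gains at least $\theta$ over $f_0$. This proves (a).

**Step 3: Seeing the bonus requires a match at many scales.** Fix a schedule $x$. Suppose that $f(u)\ne f_0(u)$ for $u=H_s(x)$. Then $u_1=1$, and some good $t\in(0,P]$ has $u\preceq v_t$ and $f_0(u)<f_0(v_t)+\theta$.

Let $\Gamma(\ell)=S_1(v_t,\ell)-S_1(u,\ell)\ge0$. Since $\rho_k(v_t)\ge1/10$ and $\phi'\le-1/40$ on $(1/20,1]$,
$$\phi(\rho_k(u))-\phi(\rho_k(v_t))\ge\frac{\rho_k(v_t)-\rho_k(u)}{80}\ge\frac1{240\lambda_k^2}\sum_{\ell\le\lambda_k}\Gamma(\ell).$$
The last step is summation by parts. The left side averages less than $\theta$ over $k$. Hence $\sum_{\ell\le\lambda_k}\Gamma(\ell)\le960\,\theta\lambda_k^2$ for all but at most $L/4$ levels. There is therefore a set $U$ of at least $L/4$ levels $k$ for which $Q_k$ exists and this bound holds at level $k+1$.

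For a function $G$ with averages $G_1,\dots,G_4$ on the quarters of a cell $Q$, put
$$\Psi_Q(G)=-\frac2{|Q|}(G_1-3G_2+3G_3-G_4).$$
This functional vanishes on affine functions, and $|\Psi_Q(G)|\le24|Q|^{-2}\int_Q|G|$.

The contribution to $Y$ of each coarser cell is affine on $Q$. That of each finer cell is supported in that cell and has mean zero. That of $Q$ itself, if $Q$ is live, has quarter averages $\frac18A\xi_Q|Q|\,(1,1,-1,-1)$. So $\Psi_Q(Y)=A\xi_Q$ for every live $Q$.

Let $d=s-t$. For $w\in Q_k\subset(t-\lambda_{k+1},t]$, the difference $X(w+d)-Y(w)$ equals a constant plus $\Gamma(\lceil t-w\rceil)+O(1)$. Therefore
$$\big|A\xi_{Q_k}-\Psi_{Q_k}(X(\cdot+d))\big|\le C\theta\qquad(k\in U).\tag{11}$$
Since $X$ is $1$-Lipschitz, (11) remains true, with a larger $C$, when $d$ is rounded to a multiple of $\theta h$.

**Step 4: Union bound.** There are at most $6e^{aL}4^L\theta^{-3}$ rounded offsets, $4^L$ level-$0$ cells, and $2^L$ sets $U$. Fix one of each. Then (11) confines at least $L/4$ independent variables $\xi_Q$ to fixed intervals of length $O(\theta/A)=O(\kappa)$. The probability that $f$ and $f_0$ differ on some history of $x$ is thus at most
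$$6\kappa^{-3}L^{3/2}(32e^a)^L(C\kappa)^{L/4}.$$
Choose $\kappa$ with $32e^a(C\kappa)^{1/4}\le1/2$, and then choose $L_0$ large. This proves (b). ∎

### Proof of Theorem 1

**(a)** By the Azuma–Hoeffding inequality and Theorem 2(a), with probability at least $1-1/q$ every $\bar r_G$ is within $1/q$ of the average of $f(H_s(z))$ over $s\in G$. Work on this event. Assumption 2 gives $\hat f\le f+1/q$ everywhere.

Let $x$ be optimal, and take $x'$ from Theorem 2(b). If $x'_t=x_t$, then (1) at lag one forces $z_s=x_t$ for all $s\in G$. Hence
$$\hat f(H_t(x'))\ge\bar r_G\ge f(H_t(x))-1/q.$$
Summing gives $\max V_{\hat f}\ge V_f(x)-CT/q$.

The law $\hat f$ satisfies Assumption 2 by construction, so Proposition 1 implements Step 3. It follows that $V_f(y)\ge V_f(x)-CT/q$. The $m$ rests restore the empty history, and at most $|z|+m$ rounds of $y$ go unplayed. This proves the first bound.

Now take the largest power of two $q\ge8$ with $e^{Cq^2}\le\sqrt{T/m}$, where $C\ge1$ is the constant in that bound. Then $q\ge c\sqrt{\log(2T/m)}$ and $|z|+m\le\sqrt{mT}\le T/2$, which gives the second bound. If no such $q$ exists, then $T/m$ is bounded. In that case we play $y=0$ from the start, and the second bound is trivial.

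**(b)** It suffices to treat $K=1$, since additional arms can be made equivalent to rest. Let $m'=\min\{m,\lfloor T/2\rfloor\}$. A law with memory $m'$ is also a law with memory $m$. Apply Proposition 2 with memory $m'$,
$$a=2/\gamma,\qquad L=\max\{L_0,\ \lceil(\gamma/2)\log(T/m')\rceil\}.$$
Then $T\le e^{aL}m'$. Also $2\cdot4^L\theta^{-4}=O_\gamma(T^{0.7\gamma}\log^2T)\le m'$ for large $T$.

Let rewards be noiseless. Fix the policy's internal randomness, and let $x$ be the schedule it plays under $f_0$. With probability at least $3/4$, it receives the same rewards under $f$. It then plays $x$ and earns at most $\max V_{f_0}$. Its regret, averaged over $f$, is therefore at least $3\theta T/200$. Since $L=O_\gamma(\log(2T/m))$, the claim follows. ∎

**Remark 1.** Suppose that the mean reward is a function of all past actions and is within $\eta$ of $f(H_t(x))$ for $t\ge m$. The proof of (a) then gives the same bound with the extra term $O(\eta T+m)$.

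**Remark 2.** In Lemma 3, one may list all label sequences of weight at most $J$ whose records obey the bounds used in Step 3. One then chooses the functions $\pi_k$ by linear programming and discards the sequences that violate (b). The resulting tree still satisfies the lemma. With Proposition 1 and $q=O(\sqrt{\log T})$, Algorithm 1 runs in time $\exp(O(\log^{5/2}T))$.

### Proof of Proposition 3

It suffices to take $m=\lceil10\log T\rceil$. Let $\bar u$ be the average entry of $u$, and put $f_0(u)=(1+u_1-\bar u)/3$. Every schedule has value between $T/3$ and $(T+m)/3$ under $f_0$.

Draw $v$ uniformly from $\{0,1\}^m$. Let $f(u)$ be the maximum of $f_0(u)$ and of $f_0(v')+1/30$ over the cyclic shifts $v'$ of $v$ with $v'_1=u_1$ and $u\le v'$ entrywise. This law has the required monotonicity. The periodic schedule whose histories are these shifts earns at least $T/3+(T-m)/30$.

If $f(u)\ne f_0(u)$, then $u$ is within Hamming distance $m/10$ of a shift of $v$. By Hoeffding's inequality, a fixed schedule has such a history with probability at most $Tm\,e^{-0.32m}\le1/2$. As in the proof of Theorem 1(b), the regret is at least $\frac12[(T-m)/30-m/3]\ge T/150$ for large $T$. ∎

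### Proof of Theorem 3

Take $z$ from Theorem 2 with $m=T$, padded with rests. For each multiple of $\lceil T/q\rceil$ up to the first one at or beyond $|z|$, give one participant the $T$ rounds of $z$ that end there. This uses at most $e^{Cq^2}$ participants.

Each round $s$ in a group is among the last $\lceil T/q\rceil$ rounds of one participant. That participant's history is $H_s(z)$, with only some entries at lags greater than $T-T/q$ set to zero. This truncation preserves the right inequality in (1). It preserves the left one for $t\le T-T/q$, because $H_t(x')$ has no pulls at lags greater than $t$.

Define $\hat f$ using the truncated histories. The proof of Theorem 1(a) then yields a schedule within $CT/q$ of optimal, with probability at least $1-1/q$. Taking $q$ of order $1/\varepsilon$ proves the upper bound.

If the laws are drawn from a population, their average satisfies Assumption 2. Repeat the trial $\nu\le Cq^4\log(2+\log T)$ times with new participants. The repetitions give independent unbiased estimates in $[0,1]$ of each group's mean under the average law. Hoeffding's inequality gives the same accuracy as before.

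For the lower bound, use Proposition 2 with $a=1$, $m=\lfloor T/2\rfloor$, $T$ large, and the largest $L$ for which $\theta/50>\varepsilon$. Then $L\ge c/\varepsilon^2$. Fix the trial's internal randomness and run it under $f_0$. Concatenate its $N$ schedules and its output, separated by $m$ rests. The result has length at most $4(N+1)m$.

Suppose $4(N+1)\le e^L$. With probability at least $3/4$, the trial gives the same output under $f$, and that output has value at most $\max V_{f_0}<\max V_f-\varepsilon T$. So the trial fails for some law. ∎

### Proof of Theorem 4

Suppose that Algorithm 2 follows the plan and pulls arm $b$ in round $t$. The debt of $b$ is then zero. Each earlier forced pull of $b$ is thus matched to a distinct later round, before $t$, in which a planned pull of $b$ was cancelled. In every window ending at $t$, the actual count of $b$ is therefore at most its planned count. By separability and Assumption 2, the mean reward is at least the planned one. A planned rest that is followed earns its constant reward.

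Losses relative to the plan occur only in forced or cancelled rounds. Their expected number is at most $2(K+1)p_{\min}T$. Together with Theorem 1(a), this proves (c).

We use the following inequality of Freedman (1975). If martingale differences are bounded in absolute value by $B$, and their conditional variances sum to at most $V$, then their sum is at least $y$ with probability at most $\exp(-y^2/(2V+2By/3))$.

There are $n\ge NT/2$ randomized rounds in all. The quantity $n(\hat\Delta_b-\bar\Delta_b)$ is such a sum, with $B=2/p_{\min}$ and $V=2n/p_{\min}$. Each one-sided deviation of $\hat\Delta_b-\bar\Delta_b$ by $\Delta_0/2$ therefore has probability at most
$$\exp(-np_{\min}\Delta_0^2/20)\le e^{-\Lambda}=\min\{\alpha,\beta\}/K.$$
A union bound over the $K$ arms proves (a) and (b). ∎
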